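# Finite Time Exact State Reconstruction for Time Varying Systems with as Many Unknown Inputs as Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth linear time varying systems $(A,D,C)$ with $n$ states, $m<n$ outputs and $m$ bounded unknown inputs. The zeros of $\det C(t)D(t)$ are assumed to be simple, and an explicit exponent attached to each zero is assumed not to be an integer. Such systems are never strongly observable. Nevertheless, the state of a generic periodic system can be reconstructed exactly after a finite time if and only if at least one zero exists and all exponents are less than one. For measurement noise of size $\epsilon$, the set of possible errors at a fixed time between the zeros is determined up to constant factors. Its axes are powers of $\epsilon$, which for generic periodic systems obey a simple sorting rule. A cascaded sliding mode observer is presented for the reconstructible periodic systems, and its order of accuracy is generically optimal. As an application, explicit conditions are given under which one rotating sensor replaces two fixed ones.

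**Keywords.** linear time varying system, unknown input, zero dynamics, exact reconstruction, optimal accuracy, sliding mode

## 1. Introduction

Unknown input observers estimate the state of a system which is driven by unmeasured disturbances. For linear time invariant systems, their existence is governed by strong observability and strong detectability [2]. A test for strong observability of linear time varying (LTV) systems is given in [3]. In [4] and [1], it is combined with a stabilizing observer and Levant's differentiator [5] to reconstruct the state exactly in finite time. The design in [1] needs a strongly observable constant rank system and a bounded, differentiable unknown input. The later design in [6] admits arbitrary inputs and converges asymptotically, provided that $C(t)D(t)$ has full column rank uniformly in time and an auxiliary pair is detectable.

This work asks whether exact reconstruction is possible with only as many outputs as unknown inputs. For time invariant systems the generic answer is no. If $CD$ is invertible, an $(n-m)$-dimensional family of trajectories produces zero output. The same happens for an LTV system on every interval on which $C(t)D(t)$ is invertible. However, $\det C(t)D(t)$ may change sign, and small perturbations do not remove such an instant. The designs above exclude this situation.

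It is shown here that these instants can make exact reconstruction possible. Suppose that the zeros of the determinant are simple and that their exponents $\rho$, defined in (2.2), are not integers. The results are as follows.

- At a zero with $\rho<1$, boundedness of the input imposes one linear condition on the invisible trajectories. At a zero with $\rho>1$, a new invisible trajectory starts. This gives an exact reconstruction criterion and the sharp order of the error under noise (Theorem 3.4).
- For an open and dense set of periodic systems, all error exponents between the zeros follow from the numbers $\rho$ alone (Theorems 4.2 and 4.3).
- For these systems, finite time exact reconstruction is possible precisely if there is a zero and all $\rho<1$. A finite dimensional observer achieves it with the optimal order of accuracy, uniformly in time (Theorem 5.2). It needs neither the noise level nor differentiability of the input.

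The local singularity is classical. It occurs in output tracking through singular points [7, 9] and in Volterra equations whose kernel vanishes at a point of the diagonal [10]. The closest earlier work is [8], which relates the singularities of LTV systems to the multiplicity and smoothness of tracking inputs. The general idea of changing a system to expose its zero dynamics is known from attack detection [11]. The error law, the generic classification and the observer given below appear to be new.

Section 2 derives a normal form, and Section 3 determines the reconstruction error. Generic periodic systems are treated in Section 4. The observer is designed in Section 5. Section 6 presents examples and Section 7 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit ball of a subspace $U$ is $\mathbb B(U)$, and $D^+$ is the pseudoinverse of $D$. Positive constants $c$ and bounds $O(\cdot)$ may depend on the system, the time horizon and stated a priori bounds. They never depend on the noise level $\epsilon\in[0,1]$ or the trajectory. For $\phi\in C^1$, the symbol $\int_a^b\phi\,df$ means $[\phi f]_a^b-\int_a^b\dot\phi f\,dt$, so $f$ is not differentiated.

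## 2. Preliminaries

### 2.1. Crossings and Their Exponents

Consider
$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x,\qquad t\ge0,\tag{2.1}$$
with $C^\infty$ coefficients, $x\in\mathbb R^n$, $w,y\in\mathbb R^m$ and $N=n-m\ge1$. A known input can be removed by subtracting its response.

A *trajectory* is an absolutely continuous solution with locally integrable $w$. It is *admissible* if $\|w(t)\|\le1$. The measurement is $\tilde y=y+\eta$, where $\eta$ is measurable and $\|\eta(t)\|\le\epsilon$ for all $t$.

Put $\Gamma=CD$ and $C_1=\dot C+CA$. Let $\tau$ be a simple zero of $\det\Gamma$, and write $s=t-\tau$. By Jacobi's formula, $\Gamma(\tau)$ has rank $m-1$. If $\ell$ and $v$ span its left and right kernels, then $\gamma=\ell^T\dot\Gamma(\tau)v\neq0$ and $\Gamma^{-1}-v\ell^T/(\gamma s)$ is smooth near $\tau$.

**Definition 2.1 (Crossing).** A simple zero $\tau$ of $\det\Gamma$ is called a crossing. Its *exponent* and its *level* are
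$$\rho=-\frac{\ell^TC_1(\tau)D(\tau)v}{\ell^T\dot\Gamma(\tau)v},\qquad 
\alpha=\min\Big\{1,\max\Big\{0,\frac{1-\rho}{2}\Big\}\Big\}.\tag{2.2}$$

The following assumption is in force throughout, except where its genericity is proved.

**Assumption 2.2.** All zeros of $\det\Gamma$ are simple, $t=0$ is not one of them, and no exponent is an integer.

The positive crossings are $\tau_1<\tau_2<\cdots$, with exponents $\rho_j$ and levels $\alpha_j$. Eliminating $w$ from $\dot y=C_1x+\Gamma w$ gives
$$\dot x=Mx+E\dot y,\qquad E=D\Gamma^{-1},\quad M=A-EC_1,\tag{2.3}$$
where $CE=I$ and $\dot C+CM=0$.

The matrix $D$ has full column rank everywhere, because $\rho\ne0$ implies $D(\tau)v\neq0$. Hence every absolutely continuous solution of (2.3) with $y=Cx$ is a trajectory, with input
$$w=D^+(\dot x-Ax).\tag{2.4}$$

Between crossings, the *zero dynamics* $\dot x=Mx$, $Cx=0$ have dimension $N$. In particular, (2.1) is not strongly observable.

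### 2.2. Normal Form

The next lemma adapts the classical reduction at a singularity of the first kind [12, Chapter 4].

**Lemma 2.3 (Normal form).** On some window $|s|\le h$ around a crossing, there are linear coordinates $(\xi,z,y)\in\mathbb R\times\mathbb R^{N-1}\times\mathbb R^m$, of class $C^2$ in time, in which (2.3) becomes
$$s\dot\xi-\rho\xi=g(s)\dot y,\qquad \dot z=H(s)\dot y.\tag{2.5}$$
Here $g$ and $H$ are $C^1$, and the row vector $g$ does not vanish. Locally, the coordinates can be chosen to depend continuously on $(A,D,C)$ in the $C^\infty$ topology.

*Proof.* The matrix $B=sM$ is smooth. Its value $R=-Dv\ell^TC_1/\gamma$ at $s=0$ has rank one and trace $\rho$. Thus $RP_0=P_0\Lambda$ for an invertible $P_0$ with first column $Dv$, where $\Lambda=\operatorname{diag}(\rho,0,\dots,0)$. Consider
$$s\dot P=BP-P\Lambda,\qquad P(0)=P_0.$$

Fix an integer $k>|\rho|+3$. The operator $\mathcal LZ=RZ-Z\Lambda$ is diagonalizable with eigenvalues $0,\pm\rho$. None of them is a positive integer, so the equation determines the Taylor polynomial of $P$ of degree $k$. The remainder has to satisfy
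$$s\dot Z=\mathcal LZ+G_Z,\qquad G_Z=(B-R)Z+s^{k+1}F,$$
with a smooth $F$. For small $h$, the map
$$Z\mapsto\int_0^1u^{-\mathcal L}G_Z(us)\,\frac{du}{u}$$
is a contraction in the norm $\sup|s|^{-k-1}\|Z(s)\|$. Its fixed point solves the equation and depends continuously on the data. Differentiating the equation gives $Z^{(i)}=O(|s|^{k+1-i})$. Hence $P\in C^k$, and $P$ is invertible for small $h$.

The vector $\zeta=P^{-1}x$ satisfies $\dot\zeta=\Lambda\zeta/s+P^{-1}E\dot y$. The residue of $P^{-1}E$ is $e_1\ell^T/\gamma$. Thus its first row is $g/s$ with $g(0)\ne0$, and its other rows are $C^{k-1}$.

Finally, $s\frac d{ds}(CP)=-CP\Lambda$. The first column of $CP$ is therefore a multiple of $|s|^{-\rho}$ on each side of zero. Being $C^k$, it vanishes. The other columns are constant and have rank $m$. A constant change of the last $n-1$ coordinates gives (2.5). ∎

Applied to $P^{-1}\tilde P$, the last argument shows that two choices of $P$ differ by a constant block diagonal factor. The subspaces defined below therefore do not depend on this choice.

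The windows are taken disjoint, and they avoid the ends of the time interval considered. For periodic systems they are repeated periodically. The remaining intervals are called *gaps*. Gap $0$ starts at $t=0$, and gap $j$ follows $\tau_j$.

On a gap, let
$$\bar x=\psi+E\tilde y,\qquad\dot\psi=M\psi+(ME-\dot E)\tilde y,$$
with $\psi=0$ initially. The vector $x-Ey\in\ker C$ satisfies the same equation as $\psi$, with $y$ in place of $\tilde y$. Consequently,
$$x=\bar x+x_j+O(\epsilon)\quad\text{on gap }j,\tag{2.6}$$
where $x_j$ is the solution of the zero dynamics with the same initial value as $x-Ey$.

## 3. The Reconstruction Error

### 3.1. Scalar Case

On a window, put $q(s)=\int_{-h}^sg\,dy$ and $\tilde q(s)=\int_{-h}^sg\,d\tilde y$. Then
$$s\dot\xi-\rho\xi=\dot q,\qquad \tilde q=q+O(\epsilon).\tag{3.1}$$

Let $\rho<1$. For $k\in\{\rho,2\}$ and $-h\le s<0$, define
$$J_k(s)=\int_{-h}^s\Big(\frac d{d\sigma}|\sigma|^{-k}\Big)\,d\tilde q(\sigma).$$
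For $-h/2\le s<0$, let $X(s)$ and $Y(s)$ be the unique solution of
$$\rho\big(h^{-k}X-|s|^{-k}Y\big)=J_k(s),\qquad k=\rho,\,2.\tag{3.2}$$

**Lemma 3.1 (Information at a crossing).** Let $\rho<1$ and $|\dot\xi|\le K$ on the window. Then
$$|X(s)-\xi(-h)|\le c\big(|s|^{1-\rho}+\epsilon|s|^{-1-\rho}+\epsilon\big),\qquad
|Y(s)-\xi(0)|\le c\Big(|s|+\frac\epsilon{|s|}\Big).\tag{3.3}$$
In particular, $\|y\|\le\epsilon$ on the window implies $|\xi(\pm h)|\le c\epsilon^\alpha$.

*Proof.* Inserting (3.1) and integrating by parts yields
$$J_k=\rho\big(h^{-k}\xi(-h)-|s|^{-k}\xi(s)\big)+(\rho-k)\int_{-h}^s|\sigma|^{-k}\dot\xi\,d\sigma+O\big(\epsilon+\epsilon|s|^{-k-1}\big).$$
Write $\delta X=X-\xi(-h)$ and $\delta Y=Y-\xi(s)$. The cases $k=2$ and $k=\rho$ give
$$\delta Y=(s/h)^2\delta X+O(|s|+\epsilon/|s|),\qquad
h^{-\rho}\delta X-|s|^{-\rho}\delta Y=O(\epsilon+\epsilon|s|^{-1-\rho}).$$
After eliminating $\delta Y$, the coefficient of $\delta X$ is $h^{-\rho}(1-|s/h|^{2-\rho})\ge h^{-\rho}/2$. This proves (3.3).

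If $\|y\|\le\epsilon$, then $\tilde y=0$ is a possible measurement, and it gives $X=0$. Take $|s|=h\sqrt\epsilon/2$, or let $s\to0$ if $\epsilon=0$, to bound $\xi(-h)$. The reflection $s\mapsto-s$ preserves the form of (3.1) and gives the bound on $\xi(h)$. ∎

This bound is attained on both sides independently.

**Lemma 3.2 (Passage through a crossing).** Let $\epsilon>0$, let $\rho$ be any exponent, and let $\xi^\pm=O(\epsilon^\alpha)$. Prescribe $(z,y)$ at one end of the window. Then there is a trajectory with these data and $\xi(\pm h)=\xi^\pm$ such that $(\dot\xi,\dot z,\dot y)=O(1)$ and $(z,y)$ varies by $O(\epsilon)$.

*Proof.* Choose $r=0$ if $\rho>1$, $r=h\sqrt\epsilon$ if $|\rho|<1$, and $r=h$ if $\rho<-1$. Put $\xi=\xi^\pm|s/h|^\rho$ for $r\le\pm s\le h$, and interpolate linearly on $[-r,r]$.

On $[-r,r]$, one has $\xi=O(\sqrt\epsilon)$ in the second case and $\xi=O(\epsilon)$ in the third. In all cases $\dot\xi=O(1)$. The function $f=s\dot\xi-\rho\xi$ is bounded, vanishes outside $[-r,r]$ and satisfies $\int|f|=O(\epsilon)$. Set $\dot y=g^Tf/\|g\|^2$ and $\dot z=H\dot y$. ∎

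### 3.2. General Case

At the ends of a window, $\ker C$ is identified with $\mathbb R^N$ by the coordinates $(\xi,z)$. The $\xi$-axis is $\mathbb Re_1$.

**Definition 3.3 (Hidden subspaces).** For $0\le\theta<1$, let $U_\theta(0)=\ker C(0)$. Between crossings, $U_\theta(t)$ is transported by the zero dynamics. The subspaces $U^\pm=U_\theta(\tau_j\pm h)$ are related by
$$U^+=\begin{cases}U^-\cap\{\xi=0\}&\text{if }\alpha_j>\theta,\\ U^-+\mathbb Re_1&\text{if }\alpha_j\le\theta.\end{cases}\tag{3.4}$$
Put $U_1(t)=\mathbb R^n$. These subspaces increase with $\theta$. The *error exponents* $\beta_1(t)\le\dots\le\beta_N(t)$ in $[0,1]$ are defined by
$$\#\{i:\beta_i(t)\le\theta\}=\dim U_\theta(t),\qquad0\le\theta<1.$$

Let $\mathcal E_\epsilon(T)$ be the set of final states $x(T)$ of admissible trajectories with $\|x(0)\|\le1$ and $\|y\|\le\epsilon$ on $[0,T]$. These are the states which the noise can make indistinguishable from zero.

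**Theorem 3.4 (Shape of the error set).** Let $T>0$ not be a crossing. Let $\Theta$ consist of $0$, $1$ and the levels of the crossings in $(0,T)$. Then, for $0<\epsilon\le1$,
$$c^{-1}\sum_{\theta\in\Theta}\epsilon^\theta\,\mathbb B(U_\theta(T))\ \subset\ \mathcal E_\epsilon(T)\ \subset\ c\sum_{\theta\in\Theta}\epsilon^\theta\,\mathbb B(U_\theta(T)).$$
Thus, up to constant factors, $\mathcal E_\epsilon(T)$ is an ellipsoid with semi-axes $\epsilon^{\beta_1(T)},\dots,\epsilon^{\beta_N(T)}$ and $m$ further semi-axes $\epsilon$.

*Proof.* Let $V$ be the finite dimensional space of tuples $\mathbf x=(x_0,\dots,x_l)$ of solutions of the zero dynamics, one for each gap in $[0,T]$. Fix an inner product on $V$. Denote the coordinates of $x_{j-1}(\tau_j-h)$ and $x_j(\tau_j+h)$ by $(\xi_j^-,z_j^-)$ and $(\xi_j^+,z_j^+)$.

For $\theta<1$, define $V_\theta\subset V$ by the equations
$$z_j^+-z_j^-=0\ \text{ for all }j,\qquad \xi_j^\pm=0\ \text{ whenever }\alpha_j>\theta,\tag{3.5}$$
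and put $V_1=V$. Induction over the crossings shows that $\mathbf x\mapsto x_l(T)$ maps $V_\theta$ onto $U_\theta(T)$ for $\theta<1$.

For the second inclusion, take a trajectory as in the definition of $\mathcal E_\epsilon(T)$. Its state and derivative are $O(1)$. Equation (2.6) with $\tilde y=0$ gives a tuple $\mathbf x=O(1)$ within $O(\epsilon)$ of the trajectory on all gaps. By (2.5) and Lemma 3.1,
$$z_j^+-z_j^-=O(\epsilon),\qquad\xi_j^\pm=O(\epsilon^{\alpha_j}),$$
where the last bound is trivial if $\rho_j>1$.

If $\theta<\theta'$ are consecutive elements of $\Theta$, all left-hand sides in (3.5) are therefore $O(\epsilon^{\theta'})$. Hence $\operatorname{dist}(\mathbf x,V_\theta)=O(\epsilon^{\theta'})$. Taking differences of the orthogonal projections onto the nested spaces $V_\theta$ gives
$$\mathbf x=\sum_{\theta\in\Theta}\mathbf x_\theta,\qquad \mathbf x_\theta\in V_\theta,\quad\mathbf x_\theta=O(\epsilon^\theta).$$
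Evaluation at $T$ proves the inclusion.

For the first inclusion, it suffices by convexity to treat each summand. Let $u\in\epsilon^\theta\mathbb B(U_\theta(T))$. If $\theta<1$, choose $\mathbf x\in V_\theta$ with $x_l(T)=u$ and $\mathbf x=O(\epsilon^\theta)$. If $\theta=1$, choose $\mathbf x=0$. In both cases $\xi_j^\pm=O(\epsilon^{\alpha_j})$ for every $j$.

Construct a trajectory backward from $x(T)=u$, using $\dot x=Mx$ on the gaps. Suppose that it arrives at $\tau_j+h$ within $O(\epsilon)$ of $x_j$. Then $\xi(h)=O(\epsilon^{\alpha_j})$, and Lemma 3.2 continues it through the window with $\xi(-h)=\xi_j^-$. It leaves within $O(\epsilon)$ of $x_{j-1}$.

After finitely many steps, one obtains a trajectory with $y=O(\epsilon)$, $x(0)=O(1)$ and, by (2.4), $w=O(1)$. Thus $u\in c\,\mathcal E_\epsilon(T)$. ∎

**Corollary 3.5 (Exactness and optimal accuracy).** Let $T>0$ not be a crossing.

(a) The noise free output on $[0,T]$ determines $x(T)$ for all admissible trajectories if and only if $U_0(T)=\{0\}$.

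(b) For $\|x(0)\|\le1$ and $\epsilon>0$, the smallest worst case error of any estimator of $x(T)$ from $\tilde y|_{[0,T]}$ lies between $c^{-1}\epsilon^{\beta_1(T)}$ and $c\,\epsilon^{\beta_1(T)}$.

*Proof.* If $y=0$ on a window, then $z$ is constant and $\xi=\xi^\pm|s/h|^\rho$. By (2.4), this is a trajectory with bounded input exactly when $\xi$ is Lipschitz, that is, when $\rho>1$ or $\xi^\pm=0$. So the trajectories with zero output and bounded input form $V_0$. Scaling proves (a).

Part (b) is the standard argument of optimal recovery [13]. The states $\pm u\in\mathcal E_\epsilon(T)$ are both compatible with $\tilde y=0$. Conversely, two states compatible with the same measurement differ by an element of $2\mathcal E_\epsilon(T)$. ∎

## 4. Generic Periodic Systems

**Definition 4.1 (General position).** System (2.1) is in general position if every subspace $U^-$ in (3.4) with $0<\dim U^-<N$ satisfies $U^-\not\subset\{\xi=0\}$ and $e_1\notin U^-$.

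**Theorem 4.2 (Sorting rule).** For a system in general position, the error exponents are obtained as follows. Start with a list of $N$ zeros. At each crossing, insert its level twice, and then delete one smallest and one largest entry.

*Proof.* By general position, (3.4) changes $d=\dim U_\theta$ to $\max(d-1,0)$ if $\alpha_j>\theta$, and to $\min(d+1,N)$ otherwise. The rule changes the number of entries not exceeding $\theta$ in the same way, for every $\theta\in[0,1)$. ∎

For instance, let $N=3$ and let the first exponents be $\frac12,-\frac12,-\frac32,\frac32$. The levels are $\frac14,\frac34,1,0$, and the list evolves as
$$(0,0,0)\to(0,0,\tfrac14)\to(0,\tfrac14,\tfrac34)\to(\tfrac14,\tfrac34,1)\to(0,\tfrac14,\tfrac34).$$
After the third crossing the state is determined, with accuracy $\epsilon^{1/4}$. It is lost again at the fourth.

Now let the coefficients have period $\Pi$. Both operations in (3.4) preserve inclusions, and $U_\theta(\Pi)\subset U_\theta(0)$. Hence the subspaces $U_\theta(k\Pi)$ decrease, and they stay constant once two consecutive ones agree. It follows that
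$$U_\theta(t+\Pi)=U_\theta(t)\qquad\text{for }t\ge N\Pi.\tag{4.1}$$

**Theorem 4.3 (Genericity).** The $\Pi$-periodic triples which satisfy Assumption 2.2 and are in general position contain an open and dense subset of all $C^\infty$ triples of period $\Pi$.

*Proof.* Assumption 2.2 is open by the implicit function theorem. To show that it is dense, three small perturbations are made.

1. Add constant matrices so that $C$ and $D$ have full rank everywhere. This is possible since the rank deficient matrices have codimension $N+1\ge2$.
2. Replace $C$ by $C+SD^+$ with a constant $S$, which replaces $\Gamma$ by $\Gamma+S$. By Sard's theorem, this curve is transversal to the rank strata for almost all $S$. Its determinant then has simple zeros, and one may also require that it is nonzero at $t=0$.
3. Each exponent is now a nonconstant affine function of $A(\tau)$. Change $A$ near the crossings to avoid integer values.

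Without crossings there is nothing more to prove. Otherwise, let there be $\nu$ crossings per period. Let $G_1,\dots,G_\nu\in GL(N)$ be the transition matrices of the zero dynamics from each window to the next. By Lemma 2.3, they depend continuously on the system.

Every small change of these matrices can be realized. Let $Z(t)\in\mathbb R^{n\times N}$ be the fundamental matrix of the zero dynamics on a gap, normalized in the coordinates at its left end. Let $\phi$ be a bump function in the gap with integral one. Add $\Delta=\phi ZSZ^+$ periodically to $A$, where $S\in\mathbb R^{N\times N}$. Since $C\Delta=0$, the matrix $M$ becomes $M+\Delta$, and $G_i$ becomes $G_ie^S$.

It thus suffices to find a nonzero polynomial in $(G_1,\dots,G_\nu)$ whose nonvanishing implies general position. Consider any of the $2^\nu$ periodic choices between the two operations in (3.4). By the argument for (4.1), only the first $N+1$ periods have to be checked.

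Represent a subspace of dimension $d$ by its Plücker vector $u\in\bigwedge^d\mathbb R^N$, starting with $e_1\wedge\dots\wedge e_N$. Define the subsequent vectors as follows.

- A gap acts by $\bigwedge^dG_i$.
- An intersection acts by contraction with the first coordinate, or by the identity if $d=0$.
- A sum acts by $u\mapsto e_1\wedge u$, or by the identity if $d=N$.

The coordinates of the vectors arriving at the crossings are polynomials in the $G_i$. If none of them vanishes, induction shows that these vectors represent the subspaces $U^-$, and that Definition 4.1 holds.

Now take for every $G_i$ a matrix all of whose minors are positive, such as the Cauchy matrix $(1/(a+b))_{a,b=1}^N$ [14]. Contraction with the first coordinate and multiplication by $e_1\wedge$ map a positive vector to a nonnegative, nonzero vector. The next gap makes this vector positive again. So none of the polynomials is identically zero, and their product over all $2^\nu$ choices is the required polynomial. ∎

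A single exponent above one rules out even asymptotic estimation.

**Proposition 4.4 (Obstruction).** Suppose that a periodic system has a crossing with $\rho>1$. Then there is $c>0$ such that, for every causal estimator, some admissible trajectory with $x(0)=0$ and no noise gives $\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\ge c$.

*Proof.* On the window, let $x^*$ be given by $z=0$, $y=0$ and $\xi=a\max(s,0)^\rho$. For small $a>0$, its input $w^*$ satisfies $\|w^*\|\le1$. After any past, the inputs $0$ and $w^*$ on $[\tau,\tau+h]$ produce the same output up to $\tau+h$. The final states differ by $x^*(\tau+h)\neq0$. In each period, choose the input for which the estimation error at that time is larger, and set $w=0$ elsewhere. ∎

## 5. Finite Time Exact Reconstruction

### 5.1. Sliding Mode Corrector at a Crossing

Let $\rho<1$ and $|\dot\xi|\le K$, with $K>0$ known. The estimates (3.3) have the desired order at $|s|\approx\sqrt\epsilon$, but $\epsilon$ is unknown. They are therefore passed through the filters
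$$\dot{\hat X}=\lambda|s|^{-\rho}\operatorname{sign}(X-\hat X),\qquad\dot{\hat Y}=\lambda\operatorname{sign}(Y-\hat Y),\tag{5.1}$$
which start at $s=-h/2$ from the values of $X$ and $Y$. Solutions are understood in the sense of Filippov. They extend to $s=0$ because the gains are integrable. A first order sliding mode filter is also applied to a raw estimate in the differentiator of [15].

The following comparison principle will be used. Suppose that $\dot u=a(s)\operatorname{sign}(f-u)$, that $|f-u^*|\le\phi$, and that $|\dot u^*|+|\dot\phi|\le a$. Then $|u-u^*|\le\phi$ persists once it holds. Indeed, $|u-u^*|-\phi$ cannot increase while it is positive.

For $s>0$, put $Y_0=\hat Y(0)$ and $K_1=(1+|\rho|)K$. Let $\hat q(s)$ be the value of $\tilde q(s)-\tilde q(0)+\rho Y_0s$, saturated at $\pm K_1s^2$. Define
$$\hat\xi(s)=Y_0+\frac{\hat q(s)}s+(1+\rho)s^\rho\int_0^s\sigma^{-\rho-2}\hat q(\sigma)\,d\sigma,\qquad\hat\xi(0)=Y_0.\tag{5.2}$$

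**Lemma 5.1 (Accuracy of the corrector).** For a sufficiently large $\lambda$, independent of $\epsilon$,
$$|\hat X(0)-\xi(-h)|+|\hat\xi(h)-\xi(h)|\le c\epsilon^\alpha,\qquad\sup_{0\le s\le h}|\hat\xi-\xi|\le c(\epsilon^\alpha+\sqrt\epsilon).$$

*Proof.* For $|s|\ge r_0=h\sqrt\epsilon/2$, the bounds (3.3) are at most $c_0(|s|^{1-\rho}+\epsilon)$ and $c_0|s|$. If $\lambda\ge c_0\max(1,1-\rho)$, the comparison principle transfers these bounds to $\hat X$ and $\hat Y$. On $[-r_0,0]$, the filters move by $O(r_0^{1-\rho})$ and $O(r_0)$. Hence
$$\hat X(0)=\xi(-h)+O(\epsilon^\alpha),\qquad Y_0=\xi(0)+O(\sqrt\epsilon).$$

Put $\xi^0=\xi-Y_0$ and $q^0=q-q(0)+\rho Y_0s$. Then $s\dot\xi^0-\rho\xi^0=\dot q^0$, so for $s\ge0$
$$|\xi^0|\le Ks+c\sqrt\epsilon,\qquad|q^0|\le\tfrac12K_1s^2+c\sqrt\epsilon\,s.$$
Thus the saturation is inactive, and $\hat q=q^0+O(\epsilon)$, for $s\ge r$, where $r$ is a sufficiently large multiple of $\sqrt\epsilon$.

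For $s\le r$, the saturation gives $|\hat\xi-Y_0|\le cs$, so the error is $O(\sqrt\epsilon)$. For $s\ge r$, variation of constants gives
$$\xi^0(s)=\frac{q^0(s)}s+(1+\rho)s^\rho\int_r^s\sigma^{-\rho-2}q^0\,d\sigma+\Big(\frac sr\Big)^\rho\Big(\xi^0(r)-\frac{q^0(r)}r\Big).$$
Comparison with (5.2) yields
$$|\hat\xi(s)-\xi(s)|\le c\big(\epsilon/s+s^\rho r^{1-\rho}\big).$$
This implies the claims if $0<r\le h$. If $r>h$, then $\epsilon$ is bounded away from zero and the bound for $s\le r$ suffices. If $\epsilon=0$, the last estimate holds for every small $r>0$, and $r\to0$ gives exactness. ∎

### 5.2. Cascaded Observer Design

Let the system be $\Pi$-periodic, with
$$\rho_j<1\ \text{ for all }j,\qquad U_0(N\Pi)=\{0\}.\tag{5.3}$$
For $\tau_{j+1}>N\Pi$, let $b_j$ be the value of $\beta_1$ on $(\tau_j,\tau_{j+1})$. By (5.3) and (4.1), this sequence is positive and periodic. Define
$$\kappa=\min_j\frac{b_j}{\max(1,\,1-\rho_{j+1})}.\tag{5.4}$$
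From (3.4), $\kappa\le b_j\le\alpha_j\le(1-\rho_j)/2$. Choosing $j$ so that $\rho_{j+1}$ is minimal shows that $\kappa\le1/2$.

As in [1], a stabilizing observer is followed by a corrector. The design has six steps.

i) Choose a bounded gain $L$ such that $A-LC$ is uniformly exponentially stable. Run $\dot{\tilde x}=A\tilde x+L(\tilde y-C\tilde x)$ with $\tilde x(0)=0$.

ii) At each time $k\Pi$, start a corrector which runs for $N+1$ periods. It estimates $x-\Phi(t,k\Pi)\tilde x(k\Pi)$, where $\Phi$ is the transition matrix of $A$. This is an admissible trajectory whose output is known up to the same noise. In steps iii) to v), it is again called $x$, and time is shifted so that $k=0$.

iii) Compute $\bar x$ on each gap. On each window, compute $\int H\,d\tilde y$, $\hat X(0)$ and $\hat\xi(h)$. Subtracting the corresponding coordinates of $\bar x$ gives estimates of $z_i^+-z_i^-$ and $\xi_i^\pm$ for the tuple in (2.6).

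iv) On a gap $j$ in the last period, express $x_j$ as a fixed linear function of all $z_i^+-z_i^-$ with $i\le j$ and of those $\xi_i^\pm$ with $i\le j$ and $\alpha_i\ge b_j$. Insert the estimates from iii) and add $\bar x$.

v) On a window in the last period, take $\hat\xi(-h)$ and $\hat z(-h)$ from iv). Estimate $y$ by $\tilde y$ and $z$ by $\hat z(-h)+\int_{-h}^sH\,d\tilde y$. Estimate $\xi$ by (5.2) for $s\ge0$, and for $s<0$ by
$$\dot{\hat\xi}=2K\operatorname{sign}(\check\xi-\hat\xi),\qquad\check\xi=|s|^\rho\big(h^{-\rho}\hat\xi(-h)-J_\rho(s)/\rho\big).$$

vi) Add back $\Phi(t,k\Pi)\tilde x(k\Pi)$. The result is the estimate $\hat x$ during the last period of this corrector.

Only $N+1$ correctors run at a time, each with finitely many states. Resets occur at known times. Some weights, and some internal signals such as $J_2$, are unbounded near the crossings.

**Theorem 5.2 (Exact reconstruction with optimal accuracy).** Let a periodic system satisfy Assumption 2.2 and (5.3). Then the above design can be carried out independently of $\epsilon$. For every admissible trajectory and every $\epsilon\in[0,1]$,
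$$\|\hat x(t)-x(t)\|\le c\,\epsilon^\kappa\qquad\text{for all }t\ge t_f.$$
On gap $j$ the bound improves to $c\,\epsilon^{b_j}$. The constant $c$ depends only on the system and the design, and $t_f$ depends in addition only on a bound for $\|x(0)\|$. In particular, $\hat x=x$ for $t\geq t_f$ in the absence of noise.

If the system is in general position, then $\kappa$ is optimal. More precisely, for each $t_*\ge N\Pi$ there is $c_*>0$ with the following property. For every $\epsilon\in(0,1]$, every causal estimator has worst case error at least $c_*\epsilon^\kappa$ on $[t_*,t_*+2\Pi]$, even for $\|x(0)\|\le1$.

*Proof.* If $w=0$ and $y=0$ on $[0,N\Pi]$, then $x(N\Pi)=0$ by (5.3), and so $x\equiv0$. By periodicity, $(A,C)$ is uniformly completely observable. A bounded pair with this property admits a gain as in i), by the dual of Kalman's stabilization theorem [16].

The error of this stage satisfies $\dot e=(A-LC)e+Dw-L\eta$. After a time depending on $\|x(0)\|$, it stays in a ball of known radius. All correctors started later therefore work on trajectories with a known bound $K$ for $|\dot\xi|$.

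By (2.6) and Lemma 5.1, the estimates in iii) have errors $O(\epsilon)$ and $O(\epsilon^{\alpha_i})$, respectively. The common kernel of the functionals selected in iv) is $V_\theta$, with $\theta$ slightly below $b_j$. On this kernel $x_j=0$, by the definition of $b_j$. Thus the linear function in iv) exists, and the error on the gap is $O(\epsilon^{b_j})$.

On the next window, the errors in $y$ and $z$ are $O(\epsilon^{b_j})$. For $s\ge0$, the error in $\xi$ is $O(\epsilon^\kappa)$ by Lemma 5.1. For $s<0$, the formula for $J_\rho$ in the proof of Lemma 3.1, with $\rho=\rho_{j+1}$, gives
$$|\check\xi-\xi|\le c\big(\epsilon^{b_j}|s|^\rho+\epsilon/|s|\big).$$
By (5.4) and $\kappa\le1/2$, this is $O(\epsilon^\kappa)$ for $|s|\ge h\epsilon^\kappa$. The comparison principle transfers this bound to $\hat\xi$. During the remaining time, the error changes by at most $3Kh\epsilon^\kappa$. The constants are the same for all correctors, which proves the upper bounds.

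For optimality, choose $j$ attaining (5.4) with $[\tau_j,\tau_{j+1}]\subset[t_*,t_*+2\Pi]$, and put $\rho=\rho_{j+1}$. If $\rho>0$, then $\kappa=b_j$ and Corollary 3.5 applies.

Let $\rho<0$, so that $b_j=\kappa(1-\rho)$. The subspace $U_{b_j}(\tau_{j+1}-h)$ is not contained in $\{\xi=0\}$. This follows from general position if $b_j<1$, and is trivial if $b_j=1$. Theorem 3.4 thus gives an admissible trajectory with $\|x(0)\|\le1$, $\|y\|\le\epsilon$ and $\xi(-h)=c\epsilon^{b_j}$.

Continue it up to $s=-h\epsilon^\kappa$ with constant $(z,y)$ and $\xi=\xi(-h)|s/h|^\rho$. On this interval $\dot\xi=O(1)$, and the final value of $\xi$ is $c\epsilon^\kappa$. After scaling by a constant, this trajectory and its negative are admissible and compatible with $\tilde y=0$. The lower bound follows. ∎

**Corollary 5.3 (Generic characterization).** For a periodic system which satisfies Assumption 2.2 and is in general position, the following are equivalent.

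(a) There are a causal estimator and a time $t_f$ such that, without noise, $\hat x=x$ on $[t_f,\infty)$ for all admissible trajectories with $\|x(0)\|\le1$.

(b) There is at least one crossing, and every exponent is less than one.

*Proof.* Under (b), Theorem 4.2 gives $U_0=\{0\}$ after $N$ crossings, so (5.3) holds. Without crossings, $U_0(t)=\ker C(t)\ne\{0\}$ for all $t$, and Corollary 3.5 excludes (a). An exponent above one is excluded by Proposition 4.4. ∎

## 6. Examples

### 6.1. A Rotating Sensor

Let $A$ and $D$ be constant. Consider $m+1$ fixed sensors, given by $C_f\in\mathbb R^{(m-1)\times n}$ and two rows $c_a,c_b$. The last two are replaced by one rotating sensor:
$$C(t)=\begin{bmatrix}C_f\\c_a\cos\omega t+c_b\sin\omega t\end{bmatrix},\qquad\omega\ne0.$$
Then $\det\Gamma=\delta_a\cos\omega t+\delta_b\sin\omega t$ with real constants $\delta_a,\delta_b$. Assume $\delta_a\neq0$.

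All zeros of this function in $\mathbb C$ are real and simple. A shift by $\pi/\omega$ only changes the sign of the last output. Hence all crossings have the same exponent, which by (2.2) is
$$\rho=-1-\mu/\omega$$
with a constant $\mu$ independent of $\omega$. Let $\omega_0$ be the largest value of $|\operatorname{Im}\lambda|$ among the roots of
$$\chi(\lambda)=\det\begin{bmatrix}\lambda I-A&-D\\C_f&0\\c_a+ic_b&0\end{bmatrix}.$$
This polynomial has degree $N$ and leading coefficient $\delta_a+i\delta_b$.

**Theorem 6.1 (One sensor in place of two).** Suppose that the system with the $m+1$ fixed sensors is strongly observable and that $\delta_a\neq0$. If $|\omega|>\omega_0$ and $\rho<1$ is not an integer, then (5.3) holds with $\Pi=2\pi/|\omega|$.

In particular, if $\mu\ne0$, the observer of Theorem 5.2 applies for all $|\omega|>\max(\omega_0,|\mu|)$. For the direction of rotation with $\mu\omega<0$, it has $\kappa=1/2$.

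*Proof.* Suppose that $U=U_0(N\Pi)\ne\{0\}$. By (4.1), no later intersection in (3.4) lowers the dimension. Hence all solutions of the zero dynamics starting in $U$ have $\xi=0$ at every crossing, and the period map is an automorphism of $U$. A complex eigenvector gives a nonzero solution $x=e^{\lambda t}p(t)$ on $\mathbb R$ with $\Pi$-periodic $p$.

This solution is entire. Indeed, $sM$ is holomorphic near a crossing, and its value $R$ at zero has no positive integer eigenvalue. So each vector of $\ker R$ starts a formal power series solution of $\dot x=Mx$, and such series converge [12, Chapter 4]. These solutions are Lipschitz and hence have $\xi=0$. They form a space of dimension $n-1$, so they include all solutions with $\xi=0$. As $M$ has no other poles, $x$ extends to $\mathbb C$.

Divide the last rows of $\Gamma$ and $C_1$ by $\cos\omega t$. Since $\delta_a\pm i\delta_b\ne0$, this shows that $M$ is bounded for $|\operatorname{Im}t|\ge1$. Thus $p$ is entire, periodic and of exponential type, which makes it a trigonometric polynomial. After a shift of $\lambda$,
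$$x=\sum_{k\ge0}p_ke^{(\lambda+ik\omega)t},\qquad p_0\ne0,$$
with finitely many terms. Put $p_k=0$ for $k<0$. Comparing coefficients gives
$$\big((\lambda+ik\omega)I-A\big)p_k\in\operatorname{im}D,\qquad C_fp_k=0,\qquad(c_a-ic_b)p_{k-2}+(c_a+ic_b)p_k=0.$$

Let $2l$ be the largest even index with $p_{2l}\ne0$. Then $(c_a+ic_b)p_0=0$ and $(c_a-ic_b)p_{2l}=0$. So $\lambda$ and $\overline{\lambda+2il\omega}$ are roots of $\chi$. Their imaginary parts add up to $-2l\omega$, and $|\omega|>\omega_0$ forces $l=0$. But then all $m+1$ fixed outputs vanish along $p_0e^{\lambda t}$, which contradicts strong observability.

Finally, all levels are equal, so $b_j=\alpha$. If $\mu\ne0$ and $|\omega|>|\mu|$, then $\rho\in(-2,0)\setminus\{-1\}$. If also $\mu\omega<0$, then $-1<\rho<0$, and (5.4) gives $\kappa=1/2$. ∎

For any $n>m$ and any period, one may take $D=[e_1,\dots,e_m]$, $C_f=[I_{m-1},0]$, $c_a=e_m^T$, $c_b=e_{m+1}^T$ and $A=\frac\omega2e_{m+1}e_m^T$. This gives $\rho=-1/2$. Condition (b) of Corollary 5.3 persists under small perturbations. By Theorem 4.3, finite time exact reconstruction is therefore possible on a nonempty open set of periodic systems for all $n>m$.

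### 6.2. The Double Integrator

Consider
$$\dot x_1=x_2,\qquad\dot x_2=w,\qquad y=x_2\cos\omega t+x_1\sin\omega t,$$
with $1/\omega\notin\mathbb Z$. Here $\rho=1/\omega-1$, and general position is automatic since $N=1$. The zero dynamics have the solution $x_1=|\cos\omega t|^{1/\omega}$, whose acceleration is bounded only for $0<\omega<1/2$. The optimal error orders are as follows.

| Rotation speed | At a fixed time between crossings | Uniformly in time |
|---|---|---|
| $\omega<0$ | $\epsilon$ | $\epsilon^{\omega/(2\omega-1)}$ |
| $0<\omega<1/2$ | state not determined | no convergent observer |
| $1/2<\omega<1$ | $\epsilon^{1-1/(2\omega)}$ | $\epsilon^{1-1/(2\omega)}$ |
| $\omega>1$ | $\epsilon^{1-1/(2\omega)}$ | $\epsilon^{1/2}$ |

In contrast to the rational accuracy exponents of sliding mode differentiators [5], these exponents vary continuously with the system and may be irrational.

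## 7. Conclusion and Outlook

With bounded unknown inputs, strong observability is not necessary for finite time exact reconstruction of an LTV system. For generic periodic systems with as many unknown inputs as outputs, and more states than outputs, the exponents at the sign changes of $\det CD$ decide whether reconstruction is possible. They also determine the optimal order of accuracy, which a cascaded sliding mode observer attains.

Integer exponents and multiple zeros of the determinant are not covered. Further open topics are the discretization of the corrector and the extension to nonlinear systems whose trajectories cross a surface on which the relative degree is lost.
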